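\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sel}{\mathbf{Sel}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title[Reducing Restricted Selections to Intervals and Cubes]{Sharp Limits for Reducing Mean-Restricted Selections of Random Convex Sets to Intervals and Cubes}
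\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how much subproblems of bounded size reveal about the restricted selections of a random compact convex set $Y$ in the unit ball of $\R^d$, $d\ge2$, defined on a non-atomic probability space. A subproblem of order $k$ is the joint law of $k$ one-dimensional projections of $Y$ or, for full-dimensional $Y$, of the inclusion in $Y$ of $k$ dyadic cubes. For $k\ge2^d$, all such subproblems together determine the extremal values of $\E f(y)$, for $1$-Lipschitz $f$ and selections $y$ with a prescribed mean, up to a worst-case error of exact order $k^{-4/(d-1)}$. The constants depend only on $d$. By comparison, the set itself cannot be recovered with worst-case error below order $k^{-2/(d-1)}$. We also show that no finite order gives a nontrivial guarantee for the mean-restricted lower probability of a ball, and that the order needed to determine the range of means under coordinatewise median restrictions is exponential in $d$.
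\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $Y$ be a random compact convex subset of the closed unit ball $B\subset\R^d$, defined on a complete non-atomic probability space. For a point $\kappa$ of the Aumann expectation $\E[Y]$, let $\Sel(Y\mid\kappa)$ be the set of measurable selections of $Y$ with mean $\kappa$. Under this restriction, the sharp upper bound on the expectation of a function $f$ is
\begin{equation}\label{eq:V}
V_Y(f,\kappa):=\sup\{\E f(y):y\in\Sel(Y\mid\kappa)\},
\end{equation}
and the sharp lower bound is $-V_Y(-f,\kappa)$.

Beresteanu and Moosavi Ramezanzadeh \cite{BR} compute bounds of this kind for random intervals. In higher dimensions they replace a full-dimensional $Y$ by the union of the dyadic cubes of side $2^{-n}$ that it contains, and split each cube into intervals. They show that the selections of these unions are dense among the selections of $Y$ \cite[Proposition~2.33 and Theorem~2.34]{BR}. Their reduction comes without a rate, and it needs the joint behavior of more and more cubes as $n$ grows.

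This paper determines how far a reduction of this type can be improved. We allow any number of subproblems and any way of combining them. We limit only the \emph{order} $k$, which is the number of cubes, or of projected intervals
\[
\ip uY:=\{\ip ux:x\in Y\},
\]
whose joint law enters a single subproblem. Order one suffices for the unrestricted mean, because the laws of the intervals $\ip uY$ determine $\E[Y]$. Our question is how accurately the subproblems of order $k$ determine \eqref{eq:V}.

For $1$-Lipschitz $f$ and fixed $d\ge2$, the worst-case error is of order exactly $k^{-4/(d-1)}$. One might have expected $k^{-2/(d-1)}$, the rate at which a convex body can be approximated by polytopes with $k$ vertices. That rate is indeed a barrier to recovering the set. The selection bounds are determined more accurately because they depend on the set only through expected maxima, and a maximum of $N$ terms can be estimated in expectation from joint laws of about $\sqrt N$ terms at a time.

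\subsection{Related Literature}

For random sets and their selections we refer to \cite{Aumann,Molchanov}. The restricted selection problems considered here, and their Lagrangian treatment on the line, come from \cite{BR}.

The closest results on low-order information concern uniqueness of the law of a random set. Diaye, Koshevoy and Molchanov \cite{DKM} study what the one-dimensional marginals of the support function leave undetermined. Artstein and Shapira \cite{AS} prove, under a compactness assumption, that two uniformly sampled points determine the law of a random interval. They also show that no fixed number of points does so for planar convex sets, by attaching a random family of small pieces to a polygon \cite[Section~7]{AS}. Our lower bounds use sets of the same shape. Non-uniqueness of the law does not by itself say how far apart the selection bounds can be, and we know of no earlier rate for that problem. In the related setting of oracle access to one deterministic body, Cornelissen, Apers and Gribling \cite{CAG} determine the classical and quantum query complexity of volume estimation in fixed dimension.

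Several of our tools are borrowed. The $\sqrt N$ threshold, and its proof by Chebyshev polynomials, belong to the theory of approximate inclusion--exclusion of Linial and Nisan \cite{LN}. Lemma~\ref{lem:subsets} is the dual polynomial for the OR function of \v Spalek \cite{Spalek} and Bun and Thaler \cite{BT}, read as a pair of distributions as in \cite{BIVW}. Approximating a convex body through its nearest points to a surrounding net is the method of Dudley \cite{Dudley} and of Bronshtein and Ivanov \cite{BI}. Lemma~\ref{lem:lattice} combines the inclusion--exclusion identity for convex geometries \cite{EJ,Dohmen} with the parity argument associated with Doignon's theorem \cite{Doignon}. We prove the versions that we use.

\subsection{Our Contribution}

All random convex sets below lie in $B$, and $d\ge2$. We call two of them $k$-equivalent if any $k$ projected intervals have the same joint law for both, or if both are full-dimensional and any $k$ dyadic cubes have the same probability of being covered.

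We first construct, for every $k$, two random convex sets that are $k$-equivalent in both senses and satisfy
\[
V_Y(\|\cdot\|,0)-V_{Y'}(\|\cdot\|,0)\ge c\,k^{-4/(d-1)}
\]
(Theorem~\ref{thm:lower}). We then show that this example is extremal up to a constant. If $k\ge2^d$, every $k$-equivalent pair satisfies
\[
|V_Y(f,\kappa)-V_{Y'}(f,\kappa)|\le C\,k^{-4/(d-1)}
\]
for all $1$-Lipschitz $f$ and all $\kappa\in\E[Y]$ (Theorem~\ref{thm:upper}). Here $c$ and $C$ depend only on $d$. The upper bound needs no smoothness of the sets and no convexity of $f$, and it holds up to the boundary of $\E[Y]$, where the Lagrange multipliers may be unbounded. It also controls the laws of the restricted selections in Wasserstein distance (Corollary~\ref{cor:wasserstein}). In contrast, $k$-equivalent sets can be at Hausdorff distance at least $c\,k^{-2/(d-1)}$ under every coupling (Example~\ref{ex:parity}).

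We next turn to two other problems from \cite{BR}. Under a mean restriction, order $2^{d+1}$ determines the upper probability of a closed convex set, whereas at every order the lower probability of a fixed ball can differ by almost $1$ (Proposition~\ref{prop:events}). The least order that determines the range of means under coordinatewise median restrictions lies between $\binom{2s}{s}$ and $6^d$, where $s=\lfloor d/2\rfloor$ (Proposition~\ref{prop:median}). Finally, the worst-case error still decays no faster than a power of $k$ if intervals are replaced by projections of any dimension less than $d$ (Proposition~\ref{prop:subspaces}).

\subsection{Notation and preliminaries}

Throughout, $(\Omega,\mathcal A,\PP)$ is complete and non-atomic, so every finitely supported law can be realized on it. The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences. We write $[N]=\{1,\dots,N\}$.

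\medskip\noindent\textbf{Convex sets.}
Let $\mathcal K$ be the family of nonempty compact convex subsets of $B$, with the Hausdorff metric. A \emph{random convex set} is a measurable map $\Omega\to\mathcal K$. The support function of a compact set $K$ is $h_K(u)=\max_{x\in K}\ip ux$. The dyadic cubes are $Q^{(n)}_\alpha=2^{-n}(\alpha+[0,1]^d)$, where $n\ge1$ and $\alpha\in\Z^d$.

\medskip\noindent\textbf{Nearest points.}
For $K\in\mathcal K$, let $p_K(z)$ be the point of $K$ nearest to $z$. The map $p_K$ is continuous, and
\begin{equation}\label{eq:nearest}
\ip{z-p_K(z)}{x-p_K(z)}\le0\quad(x\in K),\qquad
\nabla_z\tfrac12\dist(z,K)^2=z-p_K(z).
\end{equation}

\medskip\noindent\textbf{Aumann's theorem.}
Let $\Xi$ be a uniformly bounded random nonempty compact subset of a Euclidean space, not necessarily convex. Then $\E[\Xi]:=\{\E\xi:\xi\in\Sel(\Xi)\}$ is compact and convex, and $h_{\E[\Xi]}=\E h_\Xi$; see \cite{Aumann} and \cite[Section~2.1]{Molchanov}.

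\section{Main Results}

We define the subproblems, prove the lower bound, and then prove the matching upper bound. The last two subsections treat event probabilities, medians and higher-dimensional projections.

\subsection{Subproblems of order $k$}

\begin{definition}[Equivalence of order $k$]\label{def:equiv}
Two random convex sets $Y,Y'$ are
\begin{enumerate}
\item[(i)] \emph{$k$-interval equivalent} if $(\ip{u_i}{Y})_{i\le k}$ and $(\ip{u_i}{Y'})_{i\le k}$ have the same law for all unit vectors $u_1,\dots,u_k$;
\item[(ii)] \emph{$k$-cube equivalent} if both have nonempty interior almost surely and, for all dyadic cubes $Q_1,\dots,Q_k$,
\[
\PP(Q_1\cup\dots\cup Q_k\subseteq Y)=\PP(Q_1\cup\dots\cup Q_k\subseteq Y').
\]
\end{enumerate}
They are \emph{$k$-equivalent} if at least one of (i) and (ii) holds.
\end{definition}

Repetitions are allowed. By inclusion--exclusion, the equality in (ii) therefore says that the inner approximation $\bigcup\{Q_i:Q_i\subseteq Y\}$ built from any $k$ dyadic cubes has the same law for $Y$ and $Y'$.

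We will use the following $d$-dimensional form of the duality in \cite[Theorem~2.13]{BR}.

\begin{lemma}[Dual formula]\label{lem:dual}
Let $f$ be bounded and upper semicontinuous on $B$, and put $\Psi_K(\lambda):=\max_{x\in K}(f(x)+\ip\lambda x)$. For $\kappa\in\E[Y]$,
\[
V_Y(f,\kappa)=\inf_{\lambda\in\R^d}\{\E\Psi_Y(\lambda)-\ip\lambda\kappa\}.
\]
\end{lemma}

\begin{proof}
The inequality $\le$ is immediate. Let $\Xi=\{(x,t):x\in Y,\ \inf_Bf\le t\le f(x)\}$. By Aumann's theorem, $v:=V_Y(f,\kappa)$ is the largest number with $(\kappa,v)\in\E[\Xi]$. If $t>v$, strict separation gives $(\lambda,\beta)$ with
\[
\ip\lambda\kappa+\beta t>\E h_\Xi(\lambda,\beta)\ge\ip\lambda\kappa+\beta v .
\]
Hence $\beta>0$, and we may take $\beta=1$. Since $h_\Xi(\lambda,1)=\Psi_Y(\lambda)$, the infimum is less than $t$.
\end{proof}

\subsection{A lower bound for every reduction of order $k$}

The example is a ball with a random set of short spikes. The first lemma supplies two laws for this set, and the second shows that a subproblem sees only a few spikes.

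\begin{lemma}[Indistinguishable random subsets \cite{Spalek,BT}]\label{lem:subsets}
Let $q\ge1$, $M\ge2$ and $N\ge Mq^2$ be integers. There are random subsets $S,S'$ of $[N]$ such that $S\cap I$ and $S'\cap I$ have the same law whenever $|I|\le q$, and
\[
\PP(S=\emptyset)=0,\qquad \PP(S'=\emptyset)\ge\frac{M-1}{M+3}.
\]
\end{lemma}

\begin{proof}
Let $X=\{0,1\}\cup\{Mi^2:1\le i\le q\}$, and put $w(x)=\prod_{x'\in X\setminus\{x\}}(x'-x)^{-1}$ for $x\in X$. Up to sign, $\sum_xw(x)\pi(x)$ is the divided difference of $\pi$ on $q+2$ nodes, so it vanishes for every polynomial $\pi$ of degree at most $q$. Let $n$ and $n'$ have laws proportional to the negative and the positive part of $w$, respectively. The two parts have the same mass, so $n$ and $n'$ have the same moments up to order $q$.

We have $w(0)>0>w(1)$ and
\[
\frac{|w(Mi^2)|}{w(0)}
=\frac1{Mi^2-1}\prod_{l\in[q]\setminus\{i\}}\frac{l^2}{|l^2-i^2|}
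=\frac1{Mi^2-1}\cdot\frac{2(q!)^2}{(q-i)!\,(q+i)!}
\le\frac2{(M-1)i^2}.
\]
These ratios sum to at most $4/(M-1)$. Thus $\PP(n'=0)\ge(M-1)/(M+3)$, while $\PP(n=0)=0$.

Given their sizes $n$ and $n'$, choose $S$ and $S'$ uniformly. For $|I|\le q$,
\[
\PP(I\subseteq S)=\E\binom n{|I|}\Big/\binom N{|I|}=\PP(I\subseteq S').
\]
By inclusion--exclusion, these probabilities determine the laws of $S\cap I$ and $S'\cap I$.
\end{proof}

\begin{lemma}[Spikes are local]\label{lem:spikes}
Let $r>0$, and let $a_1,\dots,a_n$ be points outside $rB$ whose caps $\Gamma_i:=\{u:\|u\|=1,\ \ip{a_i}u>r\}$ are pairwise disjoint. For $S\subseteq[n]$ let $K_S=\conv(rB\cup\{a_i:i\in S\})$.
\begin{enumerate}
\item[(i)] For a unit vector $u$, we have $h_{K_S}(u)=\ip{a_i}u$ if $u\in\Gamma_i$ for some $i\in S$, and $h_{K_S}(u)=r$ otherwise.
\item[(ii)] If $x\in K_{[n]}\setminus rB$, then $x/\|x\|\in\Gamma_i$ for exactly one $i$, and $x\in K_S$ if and only if $i\in S$.
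\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $h_{K_S}(u)=\max\{r,\max_{i\in S}\ip{a_i}u\}$.

For (ii), consider the connected set $\Gamma=\{u:\|u\|=1,\ \ip xu>r\}$, which contains $x/\|x\|$. Since $x\in K_{[n]}$, it is covered by the disjoint relatively open caps, so it lies in a single $\Gamma_i$. If $i\notin S$, then $h_{K_S}(u)=r<\ip xu$ on $\Gamma$, and $x\notin K_S$. If $i\in S$, then $h_{K_S}(u)=h_{K_{[n]}}(u)\ge\ip xu$ on $\Gamma$, and $h_{K_S}(u)\ge r\ge\ip xu$ for the other unit vectors. Hence $x\in K_S$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $k\ge1$ there are random convex sets $Y,Y'$ that are both $k$-interval equivalent and $k$-cube equivalent and satisfy
\[
V_Y(\|\cdot\|,0)-V_{Y'}(\|\cdot\|,0)\ge c\,k^{-4/(d-1)}.
\]
Both take finitely many values, each symmetric about the origin and containing $\frac12B$.
\end{theorem}

\begin{proof}
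\emph{Step 1: construction.}
Let $q=2^dk$, $M=5$ and $N=Mq^2$. For $0<\gamma\le\pi/3$, take a maximal family of unit vectors $\theta_i$ such that the vectors $\pm\theta_i$ make pairwise angles at least $2\gamma$. The caps of angular radius $2\gamma$ around these vectors cover the sphere, so the family has at least $c\gamma^{-(d-1)}$ members. We can therefore find $N$ such vectors with $\gamma\ge cN^{-1/(d-1)}$. Put
\begin{equation}\label{eq:KS}
R=\frac1{2\cos\gamma},\qquad a_i=R\theta_i,\qquad
K_S=\conv\bigl(\tfrac12B\cup\{\pm a_i:i\in S\}\bigr).
\end{equation}
Then $\frac12+\frac{\gamma^2}4\le R\le1$. Let $Y=K_S$ and $Y'=K_{S'}$, with $S,S'$ from Lemma~\ref{lem:subsets}. We realize $S$ on $\Omega$ together with an independent fair sign $\xi$.

\smallskip\noindent\emph{Step 2: equivalence.}
Lemma~\ref{lem:spikes} applies to the $2N$ points $\pm a_i$ with $r=\frac12$, since their caps have angular radius $\gamma$. The interval $\ip u{K_S}$ thus depends on the membership in $S$ of at most one index. A cube lies in $K_S$ exactly when its vertices do, so its inclusion depends on at most $2^d$ indices. Any $k$ intervals or cube inclusions are therefore functions of $S\cap I$ for a fixed set $I$ with $|I|\le q$. This gives both equivalences.

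\smallskip\noindent\emph{Step 3: the gap.}
The selection $y=\xi a_{\min S}$ of $Y$ has mean zero and norm $R$. Every selection of $Y'$ has norm at most $R$, and norm at most $\frac12$ on the event $\{S'=\emptyset\}$, which has probability at least $\frac12$. The gap is thus at least $\frac12(R-\frac12)\ge\gamma^2/8\ge c\,k^{-4/(d-1)}$.
\end{proof}

\begin{example}[The sets themselves can be further apart]\label{ex:parity}
Use \eqref{eq:KS} with $N=2^dk+1$. Let $S$ be uniform among the subsets of $[N]$ of odd size, and $S'$ uniform among those of even size. Under either law, any $N-1$ membership indicators are independent fair bits. By Step~2, $K_S$ and $K_{S'}$ are $k$-equivalent in both senses. Under every coupling, some index $i$ belongs to exactly one of $S$ and $S'$. Comparing support functions at $\theta_i$ shows that the Hausdorff distance between the two sets is always at least $R-\frac12\ge c\,k^{-2/(d-1)}$.
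\end{example}

\subsection{Auxiliary lemmas on hitting events and nearest points}

For the upper bound, we first convert both kinds of subproblem into a form that is stable under affine maps and under intersection with half-spaces.

\begin{definition}[Hitting equivalence]
Two random convex sets $Y,Y'$ are \emph{$q$-hit equivalent} if, for all closed convex $A_1,\dots,A_q\subseteq\R^d$, the vectors $(\1\{Y\cap A_i\ne\emptyset\})_{i\le q}$ and $(\1\{Y'\cap A_i\ne\emptyset\})_{i\le q}$ have the same law.
\end{definition}

\begin{lemma}[Inclusion--exclusion on a lattice \cite{EJ,Dohmen}]\label{lem:lattice}
Let $G_n=\Z^d\cap[-2^n,2^n]^d$. There is a family $\mathcal F_n$ of subsets of $G_n$, each of size at most $2^d$, such that for every convex $D\subseteq\R^d$,
\begin{equation}\label{eq:lattice}
\1\{D\cap G_n=\emptyset\}=\sum_{F\in\mathcal F_n}(-1)^{|F|}\,\1\{F\subseteq D\}.
\end{equation}
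\end{lemma}

\begin{proof}
The left side equals $\sum_{H\subseteq G_n}(-1)^{|H|}\1\{H\subseteq D\}$. Group the terms according to $F=G_n\cap\conv H$. By convexity, $H\subseteq D$ if and only if $F\subseteq D$. The sets $H$ in the group of $F$ are the subsets of $F$ that contain all vertices of $\conv F$. Their signs cancel unless every point of $F$ is a vertex. This proves \eqref{eq:lattice}, where $\mathcal F_n$ consists of the sets $F=G_n\cap\conv F$ all of whose points are vertices, including the empty set.

If such an $F$ had more than $2^d$ points, two of them would be congruent modulo $2$. Their midpoint would belong to $F$ and would not be a vertex.
\end{proof}

\begin{lemma}[From subproblems to hitting events]\label{lem:hit}
If $Y,Y'$ are $k$-equivalent and $k\ge2^dq$, then they are $q$-hit equivalent.
\end{lemma}

\begin{proof}
Since repetitions are allowed, it suffices to compare either the probabilities of hitting all the $A_i$ or the probabilities of missing all of them.

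\smallskip\noindent\emph{Intervals.}
After intersecting with $B$, we may assume that the $A_i$ are compact and nonempty. The set
\[
D_i(K)=\{u\in\R^d:h_K(u)+h_{A_i}(-u)<0\}
\]
is open, convex and invariant under positive scaling. By strict separation, it is nonempty exactly when $K\cap A_i=\emptyset$, and it then contains a lattice point. Hence
\[
\prod_{i\le q}\1\{D_i(K)\cap G_n=\emptyset\}\longrightarrow\1\{K\text{ meets every }A_i\}
\qquad(n\to\infty).
\]
By \eqref{eq:lattice}, the product is a finite sum of bounded terms, each depending on at most $2^dq$ fixed values of $h_K$. It has the same expectation for $Y$ and $Y'$, and bounded convergence applies.

\smallskip\noindent\emph{Cubes.}
Let $O_i$ be the open $\varepsilon$-neighborhood of $A_i$, and consider the convex set
\[
D_{i,n}(K)=\{\alpha\in\R^d:2^{-n}(\alpha+[0,1]^d)\subseteq K\cap O_i\}.
\]
If $K$ has nonempty interior and meets $O_i$, then $K\cap O_i$ contains a dyadic cube of side $2^{-n}$ for all large $n$. So, for full-dimensional $K$,
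\[
\prod_{i\le q}\1\{D_{i,n}(K)\cap G_n=\emptyset\}\longrightarrow\1\{K\text{ misses every }O_i\}.
\]
By \eqref{eq:lattice}, the product is a finite linear combination of indicators that $K$ contains at most $2^dq$ given dyadic cubes. Bounded convergence shows that $Y$ and $Y'$ miss all the $O_i$ with the same probability. Now let $\varepsilon\downarrow0$ and use the compactness of $Y$ and $Y'$.
\end{proof}

\begin{lemma}[From hitting events to nearest points]\label{lem:points}
If $Y,Y'$ are $q$-hit equivalent and $(d+1)\ell\le q$, then $(p_Y(z_i))_{i\le\ell}$ and $(p_{Y'}(z_i))_{i\le\ell}$ have the same law for all $z_1,\dots,z_\ell\in\R^d$.
\end{lemma}

\begin{proof}
The inequality $\dist(z,K)\le r$ says that $K$ meets a closed ball. So the distances from any $q$ fixed points have the same joint law for $Y$ and $Y'$. Apply this to the points $z_i$ and $z_i+te_j$, where $e_1,\dots,e_d$ is the standard basis. By \eqref{eq:nearest}, the difference quotients of $\frac12\dist(\cdot,K)^2$ converge to the coordinates of $z_i-p_K(z_i)$ as $t\to0$. Equality of laws passes to this pointwise limit.
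\end{proof}

The next lemma is the geometric step. It covers the whole of $K$, up to an error quadratic in the mesh, by simplices that each depend on only $d+1$ nearest points. The list of simplices is indexed independently of $K$, and the estimate holds however thin $K$ is.

\begin{lemma}[Covering by nearest-point simplices]\label{lem:cover}
Let $\mathcal T$ be the set of $(d-1)$-simplices of a triangulation of $\Sigma=\partial[-2,2]^d$, and suppose they have diameter at most $\delta$. For $K\in\mathcal K$ and $\sigma\in\mathcal T$ with vertices $z_1,\dots,z_d$, put
\[
\Delta_\sigma(K)=\conv\{p_K(0),p_K(z_1),\dots,p_K(z_d)\}\subseteq K.
\]
Then every $x\in K$ is within distance $\delta^2$ of some $\Delta_\sigma(K)$.
\end{lemma}

\begin{proof}
Write $p=p_K$ and $\nu(z)=z-p(z)$. On $\Sigma$ we have $\|z\|\ge2$, so $\|\nu(z)\|\ge1$ and $\ip{\nu(z)}z>0$. Let $\tilde p:\Sigma\to K$ agree with $p$ at the vertices and be affine on each simplex.

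\smallskip\noindent\emph{Step 1: the error in the normal direction.}
Let $z\in\sigma$ and let $z_i$ be a vertex of $\sigma$. By \eqref{eq:nearest} at $z_i$ and the inequality $\ip ab\le\frac14\|a+b\|^2$,
\[
\ip{\nu(z)}{p(z)-p(z_i)}\le\ip{\nu(z)-\nu(z_i)}{p(z)-p(z_i)}\le\tfrac14\|z-z_i\|^2\le\tfrac14\delta^2 .
\]
Average over $i$ with the barycentric coordinates of $z$, and add \eqref{eq:nearest} at $z$. This gives
\begin{equation}\label{eq:normal}
\ip{\nu(z)}{x-\tilde p(z)}\le\tfrac14\delta^2\qquad(z\in\Sigma,\ x\in K).
\end{equation}

\smallskip\noindent\emph{Step 2: surjectivity.}
Define a continuous map $\Phi$ on $[-2,2]^d$ by
\[
\Phi(tz)=(1-t)\,p(0)+t\,\tilde p(z)+t\,\delta^2\frac{\nu(z)}{\|\nu(z)\|},
\qquad z\in\Sigma,\ 0\le t\le1.
\]
Each value of $\Phi$ is within $\delta^2$ of some $\Delta_\sigma(K)$, so it suffices to show that a given $x\in K$ is a value. By \eqref{eq:normal}, $\ip{\nu(z)}{\Phi(z)-x}\ge\frac34\delta^2$ on $\Sigma$. Both $\Phi(z)-x$ and $z$ thus have positive inner product with $\nu(z)$, and the segment between them avoids the origin. Hence the restriction of $\Phi-x$ to $\Sigma$ is homotopic in $\R^d\setminus\{0\}$ to the inclusion. It has Brouwer degree one, so $\Phi-x$ vanishes somewhere in the cube.
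\end{proof}

\subsection{The matching upper bound over $\Sel(Y\mid\kappa)$}

We begin without the mean restriction. For a continuous function $g$, write $g^*(K)=\max_Kg$.

\begin{proposition}[Expected maxima]\label{prop:max}
If $Y,Y'$ are $q$-hit equivalent, $q\ge1$, and $g:\R^d\to\R$ is $1$-Lipschitz, then
\[
|\E g^*(Y)-\E g^*(Y')|\le C\,q^{-4/(d-1)}.
\]
\end{proposition}

\begin{proof}
We may assume that $g(0)=0$, so $|g^*|\le1$ on $\mathcal K$. We approximate $\1\{g^*(K)\le t\}$ by a polynomial of low degree in functions of nearest points. Using all scales at once avoids a logarithmic loss.

\smallskip\noindent\emph{Step 1: counts at each scale.}
For $j\ge0$, divide the facets of $[-2,2]^d$ into cubes of side $4\cdot2^{-j}$ and take the barycentric subdivision. This gives a family $\mathcal T_j$ of $N_j\le C2^{j(d-1)}$ simplices, to which Lemma~\ref{lem:cover} applies with $\delta^2=\varepsilon_j:=16d\cdot4^{-j}$. Put
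\[
n_j(K,t)=\sum_{\sigma\in\mathcal T_j}\1\{g^*(\Delta_\sigma(K))>t\}.
\]
If $t\ge g^*(K)$, all these counts vanish. If $t<g^*(K)-\varepsilon_j$, then Lemma~\ref{lem:cover}, applied to a maximizer of $g$, gives $n_i(K,t)\ge1$ for every $i\ge j$.

\smallskip\noindent\emph{Step 2: the polynomial.}
Let $T_r$ be the Chebyshev polynomial of degree $r$. It satisfies $|T_r|\le1$ on $[-1,1]$ and $T_r(1+x)\ge1+r^2x$ for $x\ge0$. With $r_j=\lceil3\sqrt{N_j}\rceil$, the polynomial
\[
\pi_j(x)=\frac{T_{r_j}\bigl(1+(1-x)/N_j\bigr)}{T_{r_j}(1+1/N_j)}
\]
therefore has $\pi_j(0)=1$ and $|\pi_j|\le\frac18$ on $[1,N_j]$. For $J\ge0$ define
\[
Z(K,t)=\prod_{j=0}^J\pi_j\bigl(n_j(K,t)\bigr).
\]
This is a polynomial of degree at most $\sum_{j\le J}r_j\le C2^{J(d-1)/2}$ in the indicators of Step~1. Each indicator is a Borel function of the nearest points to $d+1$ fixed points. Apply Lemma~\ref{lem:points} to each monomial. It follows that there is a constant $C_1=C_1(d)$ such that
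\begin{equation}\label{eq:same}
\E Z(Y,t)=\E Z(Y',t)\quad\text{for all }t,\qquad\text{provided }C_12^{J(d-1)/2}\le q.
\end{equation}

\smallskip\noindent\emph{Step 3: the error.}
We have $|Z|\le1$ everywhere, and $Z=1$ for $t\ge g^*(K)$. For $j\le J$ and $t<g^*(K)-\varepsilon_j$, Step~1 gives $|Z|\le8^{-(J-j+1)}$. Split $[-1,g^*(K))$ at the points $g^*(K)-\varepsilon_j$. Since $\varepsilon_0>2$,
\[
\int_{-1}^1\bigl|Z(K,t)-\1\{t\ge g^*(K)\}\bigr|\,dt
\le\varepsilon_J+\sum_{j=1}^J\varepsilon_{j-1}8^{-(J-j+1)}\le2\varepsilon_J .
\]
Thus $\int_{-1}^1Z(K,t)\,dt$ is within $2\varepsilon_J$ of $1-g^*(K)$ for every $K\in\mathcal K$. By Fubini's theorem, $|\E g^*(Y)-\E g^*(Y')|\le4\varepsilon_J$ for every $J$ allowed in \eqref{eq:same}. The largest such $J$ has $\varepsilon_J\le Cq^{-4/(d-1)}$. If no $J$ is allowed, then $q<C_1$ and the trivial bound $2$ suffices.
\end{proof}

Applied directly to the Lagrangian, Proposition~\ref{prop:max} would lose a factor $1+\|\lambda\|$. In the next proof we remove this factor by rescaling the thin slice of the set that contains the maximizer.

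\begin{theorem}[Upper bound]\label{thm:upper}
Let $Y,Y'$ be $k$-equivalent random convex sets, where $k\ge2^d$. Then $\E[Y]=\E[Y']$, and for every $\kappa\in\E[Y]$ and every $1$-Lipschitz $f:\R^d\to\R$,
\[
|V_Y(f,\kappa)-V_{Y'}(f,\kappa)|\le C\,k^{-4/(d-1)}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:hit}, the sets are $q$-hit equivalent with $q=\lfloor k/2^d\rfloor\ge1$. Testing with half-spaces shows that $h_Y(\lambda)$ and $h_{Y'}(\lambda)$ have the same law, so $\E[Y]=\E[Y']$. Assume that $f(0)=0$. By Lemma~\ref{lem:dual}, it suffices to prove
\begin{equation}\label{eq:uniform}
\sup_{\lambda\in\R^d}|\E\Psi_Y(\lambda)-\E\Psi_{Y'}(\lambda)|\le C\,q^{-4/(d-1)}.
\end{equation}
Since $|\Psi_K-h_K|\le1$, the left side is at most $2$, and we may assume that $q\ge3$. Proposition~\ref{prop:max} covers $\|\lambda\|\le1$. Fix $\lambda$ with $\|\lambda\|>1$, and let $e=\lambda/\|\lambda\|$.

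\smallskip\noindent\emph{Localization.}
For $a\in\Z$, let
\[
\mathcal E_a=\{K\in\mathcal K:a\le h_K(\lambda)<a+1\},\qquad
H_a=\{x:\ip\lambda x\ge a-2\}.
\]
Membership in $\mathcal E_a$ is decided by the hitting indicators of two half-spaces, so $\PP(Y\in\mathcal E_a)=\PP(Y'\in\mathcal E_a)$. Since $|f|\le1$ on $B$, every maximizer of $f+\ip\lambda\cdot$ over a set $K\in\mathcal E_a$ lies in $H_a$.

\smallskip\noindent\emph{Rescaling.}
Define an affine bijection by
\[
\Lambda_ax=\tfrac13\bigl(x-\ip exe+(\ip\lambda x-a)e\bigr).
\]
Its inverse is $3$-Lipschitz because $\|\lambda\|>1$. For $K\in\mathcal E_a$ and $x\in K\cap H_a$ we have $\|\Lambda_ax\|\le\sqrt5/3$. Hence $\widehat K:=\Lambda_a(K\cap H_a)$ belongs to $\mathcal K$, and
\[
\Psi_K(\lambda)=g_a^*(\widehat K),\qquad
g_a(w):=f(\Lambda_a^{-1}w)+a+3\ip ew .
\]
The function $g_a$ is $6$-Lipschitz.

\smallskip\noindent\emph{Conditioning.}
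The set $\widehat K$ meets a closed convex set $A$ exactly when $K$ meets the closed convex set $H_a\cap\Lambda_a^{-1}A$. If $\PP(Y\in\mathcal E_a)>0$, the law of $\widehat Y$ given $Y\in\mathcal E_a$ and the law of $\widehat{Y'}$ given $Y'\in\mathcal E_a$ are therefore $(q-2)$-hit equivalent. Proposition~\ref{prop:max} depends only on laws, and gives
\[
\bigl|\E[\Psi_Y(\lambda)\mid Y\in\mathcal E_a]-\E[\Psi_{Y'}(\lambda)\mid Y'\in\mathcal E_a]\bigr|
\le C\,(q-2)^{-4/(d-1)}.
\]
Averaging over $a$ proves \eqref{eq:uniform}.
\end{proof}

The theorem also compares the selections themselves. Let $W_1(y,y')$ be the Wasserstein distance between their laws, that is, the supremum of $\E f(y)-\E f(y')$ over $1$-Lipschitz $f$.

\begin{corollary}[Laws of restricted selections]\label{cor:wasserstein}
Under the assumptions of Theorem~\ref{thm:upper}, for every $y\in\Sel(Y\mid\kappa)$ there is $y'\in\Sel(Y'\mid\kappa)$ with $W_1(y,y')\le C\,k^{-4/(d-1)}$. This rate cannot be improved.
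\end{corollary}

\begin{proof}
Let $\varepsilon$ be the bound in Theorem~\ref{thm:upper}. Among the $1$-Lipschitz functions vanishing at the origin, choose an $\varepsilon$-net $f_1,\dots,f_n$ for the uniform norm on $B$. Aumann's theorem, applied to the graph of $(f_1,\dots,f_n)$ over $Y'$, shows that
\[
D=\{(\E f_i(y')-\E f_i(y))_{i\le n}:y'\in\Sel(Y'\mid\kappa)\}
\]
is compact and convex. For each probability vector $w$, the function $\sum_iw_if_i$ is $1$-Lipschitz, so $\max_{v\in D}\ip wv\ge-\varepsilon$. By the minimax theorem, some $v\in D$ has all its coordinates at least $-\varepsilon$. The corresponding $y'$ satisfies $W_1(y,y')\le3\varepsilon$. Step~3 in the proof of Theorem~\ref{thm:lower} shows that the rate is sharp.
\end{proof}

\subsection{Event probabilities under a mean restriction}

For a closed set $A$, let $U_Y(\kappa)$ and $L_Y(\kappa)$ be the supremum and the infimum of $\PP(y\in A)$ over $\Sel(Y\mid\kappa)$, as in \cite{BR}. Even for a ball, these two bounds behave very differently under reduction.

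\begin{proposition}[Upper and lower probabilities]\label{prop:events}\leavevmode
\begin{enumerate}
\item[(i)] If $A$ is closed and convex and $Y,Y'$ are $2^{d+1}$-equivalent, then $U_Y=U_{Y'}$ on $\E[Y]$.
\item[(ii)] Let $A=\frac12B$. For every $k\ge1$ and $\eta>0$ there are random convex sets $Y,Y'$, $k$-equivalent in both senses, with $L_Y(0)=0$ and $L_{Y'}(0)\ge1-\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Part (i).} Apply Lemma~\ref{lem:dual} with $f=\1_A$. We have $\Psi_K(\lambda)\ge t$ exactly when $K$ meets $\{x:\ip\lambda x\ge t\}$ or $\{x\in A:\ip\lambda x\ge t-1\}$. By Lemma~\ref{lem:hit}, $\Psi_Y(\lambda)$ and $\Psi_{Y'}(\lambda)$ have the same law.

\smallskip\noindent\emph{Part (ii).} Repeat the construction of Theorem~\ref{thm:lower} with $M$ so large that $(M-1)/(M+3)\ge1-\eta$. The selection $\xi a_{\min S}$ of $Y$ has mean zero and never lies in $A$. Every selection of $Y'$ lies in $A$ on the event $\{S'=\emptyset\}$.
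\end{proof}

\subsection{Further extensions: medians and higher-dimensional projections}

\subsubsection*{Median restrictions}
For $m\in\R^d$, let $\Sel_{\mathrm{med}}(Y\mid m)$ be the set of selections $y$ with $\PP(y_i\le m_i)\ge\frac12$ and $\PP(y_i\ge m_i)\ge\frac12$ for every coordinate $i$. On the line, two inequalities decide whether this set is nonempty, and its range of means has a closed form \cite[Proposition~2.7]{BR}. In $\R^d$ an exact reduction exists, but its order must be exponential in $d$.

\begin{proposition}[The order of the median-restricted problem]\label{prop:median}\leavevmode
\begin{enumerate}
\item[(i)] If $Y,Y'$ are $6^d$-equivalent, then for every $m\in\R^d$,
\[
\{\E y:y\in\Sel_{\mathrm{med}}(Y\mid m)\}=\{\E y:y\in\Sel_{\mathrm{med}}(Y'\mid m)\}.
\]
\item[(ii)] Let $s=\lfloor d/2\rfloor$ and $N=\binom{2s}s$. There are $m\in\R^d$ and random convex sets $Y,Y'$, $(N-1)$-equivalent in both senses, such that $\Sel_{\mathrm{med}}(Y\mid m)$ is nonempty and $\Sel_{\mathrm{med}}(Y'\mid m)$ is empty.
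\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Part (i).} Consider the random compact set
\[
\Xi=\{(x,b,b'):x\in Y,\ 0\le b_i\le\1\{x_i\le m_i\},\ 0\le b_i'\le\1\{x_i\ge m_i\}\text{ for all }i\}.
\]
The range of means is the section of $\E[\Xi]$ on which all $b_i$ and $b_i'$ equal $\frac12$. For $\tau\in\{\le,=,\ge\}^d$, let $A_\tau$ be the set of $x$ such that $x_i$ stands in relation $\tau_i$ to $m_i$ for every $i$. Then
\[
h_\Xi(\lambda,\beta,\beta')=\max_\tau\ \sup_{x\in Y\cap A_\tau}\bigl(\ip\lambda x+w_\tau\bigr),
\]
where $w_\tau=\sum_{i:\tau_i\in\{\le,=\}}\max\{\beta_i,0\}+\sum_{i:\tau_i\in\{=,\ge\}}\max\{\beta'_i,0\}$. So the event $\{h_\Xi(\lambda,\beta,\beta')\ge t\}$ says that $Y$ meets one of $3^d$ fixed closed convex sets. By Lemma~\ref{lem:hit} and Aumann's theorem, $\E[\Xi]$ is the same for $Y$ and $Y'$.

\smallskip\noindent\emph{Part (ii).} Index the spikes by the $s$-element subsets $I$ of $[2s]$, and put
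\[
a_I=s^{-1/2}\sum_{i\in I}e_i,\qquad m=s^{-1/2}\sum_{i\le2s}e_i .
\]
The $a_I$ are unit vectors. Choose $r<1$ so close to $1$ that the caps $\pm\Gamma_I$ are pairwise disjoint and that $\eta:=1-r+\sqrt{2(1-r)}$ satisfies $\sqrt{s+1}\,(s^{-1/2}-\eta)>1$. Define $K_S$ as in Lemma~\ref{lem:spikes}.

Each interval $\ip u{K_S}$ depends on at most one index. We claim the same for the inclusion of a cube $Q$. We may assume that $Q$ lies in the body with all spikes present. If Lemma~\ref{lem:spikes}(ii) assigns the index $I$ to a point of $Q$, that point is within $\eta$ of $a_I$. If two points of $Q$ had different indices, their coordinatewise maximum would be a point of $Q$ with at least $s+1$ coordinates no smaller than $s^{-1/2}-\eta$. This contradicts $Q\subseteq B$ and proves the claim. As in Example~\ref{ex:parity}, let $S$ and $S'$ be uniform index sets of odd and of even size. Then $Y=K_S$ and $Y'=K_{S'}$ are $(N-1)$-equivalent in both senses.

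Realize $S$ on $\Omega$ together with a uniformly chosen element $I$ of $S$. By symmetry, $I$ is uniform over all indices. Each of the first $2s$ coordinates of the selection $a_I$ equals $0$ or $s^{-1/2}$ with equal probability, and any remaining coordinate is zero. Thus $a_I\in\Sel_{\mathrm{med}}(Y\mid m)$.

On the other hand, any $y\in\Sel_{\mathrm{med}}(Y'\mid m)$ would satisfy $\E\|y\|^2\ge\sum_{i\le2s}\frac12m_i^2=1$. This is impossible, because $\|y\|\le1$ almost surely and $\|y\|\le r$ on the event $\{S'=\emptyset\}$, which has positive probability.
\end{proof}

\subsubsection*{Projections of higher dimension}
Suppose that the interval theory were extended to dimension $j<d$, so that a subproblem could involve $k$ projections of dimension $j$. A polynomial lower bound persists.

\begin{proposition}[Lower bound for $j$-dimensional subproblems]\label{prop:subspaces}
Let $2\le j\le d-1$ and $k\ge2$. There are random convex sets $Y,Y'$, whose orthogonal projections onto any $k$ subspaces of dimension $j$ have the same joint law, and a convex $1$-Lipschitz function $f$ such that
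\[
V_Y(f,0)-V_{Y'}(f,0)\ge c\,(k\log k)^{-\frac2{d-1}-\frac2{d-j}}.
\]
\end{proposition}

\begin{proof}
For large $N$, put $\ell=\lceil\log N\rceil$, $\tau=N^{-1/(d-j)}$ and $\delta=c_0N^{-1/(d-1)}$, where $c_0=c_0(d)\le1$ is small.

\smallskip\noindent\emph{Step 1: directions.}
We find unit vectors $\theta_1,\dots,\theta_N$ whose lines make pairwise angles at least $\delta$, and such that at most $\ell$ of them lie within $\tau$ of any $j$-dimensional subspace. Draw $2N$ independent uniform unit vectors. The expected number of pairs whose lines make an angle less than $\delta$ is at most $CN^2\delta^{d-1}\le N/4$. So, with probability at least $\frac34$, there are at most $N$ such pairs.

One vector lies within $2\tau$ of a fixed $j$-dimensional subspace with probability at most $C\tau^{d-j}=C/N$. Hence $\ell$ or more do so with probability at most $(2C)^\ell/\ell!$. These subspaces have a $\tau$-net of size at most $N^C$ for the operator norm of their orthogonal projections. Since $N^C(2C)^\ell/\ell!\to0$, the condition on subspaces holds with probability tending to one. Take an outcome with both properties, delete one vector from each close pair, and keep $N$ of the rest.

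\smallskip\noindent\emph{Step 2: low spikes on flat faces.}
Let $\rho=\delta/4$, and let $D$ be the convex hull of $\frac12B$ and the discs $\pm\frac12\theta_i+\rho(B\cap\theta_i^\perp)$. For $\delta\le\varphi\le\pi-\delta$ we have $\rho\le\frac12\tan(\varphi/2)$, that is, $\frac12\cos\varphi+\rho\sin\varphi\le\frac12$. Therefore $h_D(\theta_i)=\frac12$, and $a_i:=(\frac12+\rho\tau)\theta_i$ is at distance exactly $\rho\tau$ from $D$. Put
\[
K_S=\conv(D\cup\{\pm a_i:i\in S\})\subseteq B.
\]
If a unit vector $u$ makes an angle $\varphi$ with $\theta_i$, then
\[
h_D(u)\ge\tfrac12|\cos\varphi|+\rho\sin\varphi,\qquad
|\ip{a_i}u|\le\tfrac12|\cos\varphi|+\rho\tau .
\]
So the index $i$ affects $h_{K_S}(u)$ only if $\sin\varphi<\tau$. The projection of $K_S$ onto a subspace is determined by $h_{K_S}$ on that subspace. By Step~1, a $j$-dimensional projection depends on at most $\ell$ indices.

\smallskip\noindent\emph{Step 3: the gap.}
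Take $N=\lceil C(k\log k)^2\rceil$, with $C$ so large that Step~1 applies and $N\ge5(k\ell)^2$. Apply Lemma~\ref{lem:subsets} with $q=k\ell$ and $M=5$, and let $Y=K_S$, $Y'=K_{S'}$ and $f=\dist(\cdot,D)$. The joint laws of any $k$ projections agree. As in Theorem~\ref{thm:lower}, the selection $\xi a_{\min S}$ gives $V_Y(f,0)\ge\rho\tau$. By convexity $f\le\rho\tau$ on $Y'$, and $f=0$ on $Y'$ when $S'=\emptyset$. The gap is at least $\rho\tau/2$, which has the stated order.
\end{proof}

\begin{remark}[Scope of the bounds]
A rule that sees only the laws in Definition~\ref{def:equiv} returns the same answer for the two sets of Theorem~\ref{thm:lower}, so it errs by at least $c\,k^{-4/(d-1)}$ on one of them. This also applies when a subproblem chooses its $k$ cubes one after another from the outcomes of its earlier inclusion tests, because those laws determine the probability of every sequence of outcomes. Conversely, by Theorem~\ref{thm:upper}, the rule that reports the value of any random convex set consistent with those laws attains this rate. For comparison, the $n$th approximation in \cite{BR} involves $k\asymp2^{nd}$ cubes jointly and has mesh of order $k^{-1/d}$.

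These are statements about information. They do not bound the number of subproblems or the computing time, and they do not cover cubes chosen with full knowledge of $Y$. We do not know whether the exponent in Proposition~\ref{prop:subspaces} is sharp, and we have not determined the base of the exponential in Proposition~\ref{prop:median}.
\end{remark}

\end{document}
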